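# Learning Cumulative Distribution Networks on Arbitrary Graphs: Polynomial-time Estimation and a Threshold Between Pairs and Triples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cumulative distribution network (CDN) expresses a joint cumulative distribution function (CDF) as a product of local CDFs. We show that every CDN over ordinal variables whose functions have a bounded number of arguments can be estimated in total variation in polynomial time. The graph may be unknown and of unbounded degree, the local CDFs are arbitrary, and probabilities may vanish. The estimator has a closed form and converges at the parametric rate, although its factors need not be CDFs. We then determine the largest number of arguments for which the estimate can always be made a CDN of the same kind. For functions of two variables, a linear program does so on every graph, and this extends to bounded real-valued variables with no smoothness assumptions. For functions of three variables the task is NP-hard, even when the graph is known and a total variation error of 0.99 is allowed.

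**Keywords:** graphical models, cumulative distribution function, distribution learning, latent variables, computational complexity

## 1. Introduction

The usefulness of a graphical model depends on whether it can be fitted to data. Tree-structured models can be fitted efficiently without further assumptions (Chow and Liu, 1968). Markov random fields with cycles can be learned when degrees are bounded and conditional probabilities stay away from zero (Abbeel, Koller and Ng, 2006), or when the total interaction at each node is bounded (Klivans and Meka, 2017). Hidden variables make the problem harder. Even with a chain structure, learning can be as hard as learning parities with noise (Kearns et al., 1994).

Huang and Frey (2011) introduced *cumulative distribution networks* (CDNs) to model dependence due to hidden common causes while avoiding explicit latent variables. They gave an inference algorithm for trees and left open how to learn the local functions from data. Later work developed likelihood gradients on trees (Huang and Jojic, 2010), junction tree methods (Huang, Jojic and Meek, 2010), composite likelihoods (Silva, 2012) and Markov chain Monte Carlo (Silva, 2015). To our knowledge, none of these has a polynomial guarantee for recovering the joint distribution.

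Such guarantees are known for some special binary CDNs. Kearns et al. (1994) treat OR gates of bounded fan-in applied to uniform bits. Noisy-OR networks can be learned under conditions on the graph (Halpern and Sontag, 2013; Jernite, Halpern and Sontag, 2013) or with random weights (Arora et al., 2017). These results allow functions with many arguments, which we do not, but they restrict both the form of the functions and the way they overlap.

Here we assume only a bound $k$ on the number of arguments of each function, which we call the *arity*. For $n$ variables with $q$ ordered values each, we will prove three results.

- For every fixed $k$, a closed-form product of local functions approximates the joint distribution to within $\varepsilon$ in total variation, using $\mathrm{poly}(n,q)/\varepsilon^2$ samples and polynomial time (Theorem 5).
- For $k=2$, we can find a pairwise CDN within $\varepsilon$ of the truth in polynomial time (Theorem 8).
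- For $k=3$, finding a CDN of the same arity within $0.99$ of the truth is NP-hard (Theorem 13).

The first estimate is a signed measure in general. The second is a probability distribution that can be sampled directly.

### 1.1 Notation

Let $V$ be a set of $n\ge2$ variables with values in $\mathcal X=\{1,\dots,q\}$, where $q\ge 2$. A CDN of arity $k$ is a product
$$F(\mathbf x)=\prod_{s\in S}\phi_s(\mathbf x_{\mathcal N(s)})$$
of CDFs whose scopes satisfy $|\mathcal N(s)|\le k$. Equivalently, $X_\alpha=\max_{s\in\mathcal N(\alpha)}Y_{s,\alpha}$, where $\mathcal N(\alpha)$ is the set of functions involving $\alpha$ and the vectors $\mathbf Y_s\sim\phi_s$ are independent.

When a function is evaluated at a partial assignment, its missing arguments are set to $q$. We write $F_A(\mathbf a)$ for the marginal CDF of $\mathbf X_A$, with $F_\emptyset=1$. Inequalities between vectors are coordinatewise, and $[\,\cdot\,]$ denotes an indicator.

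### 1.2 A Norm on Distribution Functions

Every function $G$ on $\mathcal X^V$ has a unique expansion $G(\mathbf x)=\sum_{\mathbf y}\partial G(\mathbf y)[\mathbf x\ge\mathbf y]$, where $\partial G$ is its mixed finite difference. We set
$$\|G\|=\sum_{\mathbf y}|\partial G(\mathbf y)|.$$
A CDF has norm one, and the distance between two CDFs is twice their total variation distance. If $\|G-F\|\le\varepsilon$, then $\partial G$ gives the probability of every event to within $\varepsilon$. We will use this norm as the convolution norm is used for sums of independent variables (Le Cam, 1960).

**Lemma 1** *The norm has the following properties.*

1. *$\|GG'\|\le\|G\|\,\|G'\|$.*
2. *If $F$ is a CDF and $g$ depends only on $\mathbf x_A$, then*
$$\|g\|\le2^{|A|}\sum_{\mathbf a}|g(\mathbf a)|,\qquad \|Fg\|\le2^{|A|}\sum_{\mathbf a}F_A(\mathbf a)|g(\mathbf a)|.$$
3. *If the $\phi_i$ are CDFs and $\sum_i\|\psi_i-\phi_i\|\le t\le1$, then $\|\prod_i\psi_i-\prod_i\phi_i\|\le2t$.*

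**Proof** The first claim follows from $[\mathbf x\ge\mathbf y][\mathbf x\ge\mathbf y']=[\mathbf x\ge\max(\mathbf y,\mathbf y')]$. For the second, $[\mathbf x_A=\mathbf a]$ has norm at most $2^{|A|}$. Its product with $F$ equals its product with $F(\mathbf a,\mathbf x_{V\setminus A})$, which has norm $F_A(\mathbf a)$. For the third, expanding $\prod_i(\phi_i+(\psi_i-\phi_i))$ gives the bound $e^t-1\le 2t$. ■

## 2. Estimating a Cumulative Distribution Network from Its Marginals

Fix a family $\mathcal A$ of nonempty subsets of $V$ of size at most $k$ that contains every scope and is closed under taking nonempty subsets. If the graph is unknown, we take all such subsets. A *cell* is a pair $(A,\mathbf a)$ with $A\in\mathcal A$ and $\mathbf a\in\mathcal X^A$. Define
$$c_A=\sum_{B\in\mathcal A,\ B\supseteq A}(-1)^{|B\setminus A|}.$$
These are the counting numbers of the cluster variation method (Yedidia, Freeman and Weiss, 2005). Both $|c_A|$ and the number of cells are at most $m=(nq)^k$.

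Suppose that $F_A(\mathbf x_A)>0$ for all $A\in\mathcal A$. Then every $\phi_s$ is positive at $\mathbf x$. The set function $A\mapsto\log F_A(\mathbf x_A)=\sum_s\log\phi_s(\mathbf x_{A\cap\mathcal N(s)})$ therefore has its Möbius transform supported on $\mathcal A$, and inversion gives
$$F(\mathbf x)=\prod_{A\in\mathcal A}F_A(\mathbf x_A)^{c_A}.\tag{1}$$
This inversion appears in the proof of Theorem 9 of Huang and Frey (2011), and Abbeel et al. (2006) use its analogue to learn factor graphs. The resulting factors need not be CDFs. For example, $F_{\alpha\beta}/(F_\alpha F_\beta)$ exceeds one under positive dependence.

The obstacle to using Equation (1) is that it divides by marginals that may be too small to estimate. We will set the estimate to zero wherever this happens, using a different threshold for each size of $A$.

**Definition 2** *Given $\gamma\in(0,1)$, let $\rho=(4nq^2)^{-k/\gamma}$. Given $0<\tau\le\rho/2$, let $\tau_j=\tau(\rho/4)^{j-1}$. For a CDF $H$, call a cell* bad *if $H_A(\mathbf a)<\tau_{|A|}$ and* good *otherwise. The* trimmed reconstruction *from $H$ is*
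$$\widehat F(\mathbf x)=\prod_{A\in\mathcal A}\psi_A(\mathbf x_A),\qquad \psi_A(\mathbf a)=\begin{cases}H_A(\mathbf a)^{c_A}&\text{if }(A,\mathbf a)\text{ is good},\\0&\text{otherwise.}\end{cases}$$

### 2.1 The Effect of Trimming

Let $U$ be the set of points $\mathbf x$ all of whose cells $(A,\mathbf x_A)$ are good. It is not enough to know that $U$ has high probability. A mixed finite difference has up to $2^n$ terms, so a small change in a CDF can cause a large change in its mass function. The next lemma shows that the product structure prevents this. We call a bad cell *minimal* if all its proper nonempty restrictions are good.

**Lemma 3** *Let $F$ be a CDN of arity $k$. Suppose that every minimal bad cell $(A,\mathbf a)$ and every $\alpha\in A$ satisfy*
$$F_A(\mathbf a)\le\sigma,\qquad F_{A\setminus\alpha}(\mathbf a_{A\setminus\alpha})>0,\qquad F_A(\mathbf a)\le\rho\,F_{A\setminus\alpha}(\mathbf a_{A\setminus\alpha}).$$
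*Then $\|F-F\mathbf 1_U\|\le\sigma^{1-\gamma}$.*

**Proof** For a point $\mathbf y$, let $W(\mathbf y)$ be the union of the sets $A$ over all minimal bad cells $(A,\mathbf a)$ with $\mathbf a\ge\mathbf y_A$. On the region $\mathbf x\ge\mathbf y$, the indicator $[\mathbf x\notin U]$ depends only on the coordinates in $W(\mathbf y)$, and it vanishes if $W(\mathbf y)$ is empty. Since $F(\mathbf x)$ is the expectation of $[\mathbf x\ge\mathbf X]$ for $\mathbf X\sim F$, Lemma 1 gives
$$\|F-F\mathbf 1_U\|\le\sum_{j\ge1}(2q)^j\,\mathbb P\big(|W(\mathbf X)|=j\big).\tag{2}$$

Fix $\mathbf y$ with $W=W(\mathbf y)$ nonempty. For $\alpha\in W$, choose a minimal bad cell with $\alpha\in A\subseteq W$ and $\mathbf a\ge\mathbf y_A$. The functions not involving $\alpha$ have product at least $F_{A\setminus\alpha}(\mathbf a_{A\setminus\alpha})$ at $\mathbf a$. By monotonicity,
$$\prod_{s\in\mathcal N(\alpha)}\phi_s(\mathbf y_W)\le\prod_{s\in\mathcal N(\alpha)}\phi_s(\mathbf a)\le\frac{F_A(\mathbf a)}{F_{A\setminus\alpha}(\mathbf a_{A\setminus\alpha})}\le\rho.$$
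Now multiply over $\alpha\in W$. Each function occurs at most $k$ times and takes values in $[0,1]$, so $F_W(\mathbf y_W)^k\le\rho^{|W|}$. We also have $F_W(\mathbf y_W)\le F_A(\mathbf a)\le\sigma$. Together these give
$$\mathbb P(\mathbf X_W=\mathbf y_W)\le F_W(\mathbf y_W)\le\sigma^{1-\gamma}\rho^{\gamma|W|/k}=\sigma^{1-\gamma}(4nq^2)^{-|W|}.$$
There are at most $(nq)^j$ pairs $(W,\mathbf y_W)$ with $|W|=j$. The $j$-th term of Equation (2) is therefore at most $\sigma^{1-\gamma}2^{-j}$. ■

### 2.2 Accuracy of the Reconstruction

We now combine trimming with a perturbation bound. Let $M=2^{k+3}m^2$.

**Proposition 4** *Let $F$ be a CDN with scopes in $\mathcal A$, and let $H$ be a CDF such that, on every cell,*
$$|H_A(\mathbf a)-F_A(\mathbf a)|\le\min\Big\{\delta,\ \frac{\max(F_A(\mathbf a),\tau_k)}{M}\Big\}.\tag{3}$$
*Then the trimmed reconstruction from $H$ satisfies $\|\widehat F-F\|\le3(2\tau)^{1-\gamma}+2M\delta$.*

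**Proof** By Equation (3), a good cell has $F_A(\mathbf a)\ge\tau_{|A|}/2$ and a bad cell has $F_A(\mathbf a)\le2\tau_{|A|}$. Since $4\tau_j/\tau_{j-1}=\rho$ for $j\ge2$ and $2\tau_1\le\rho$, Lemma 3 applies with $\sigma=2\tau$.

Put $g_A=(H_A/F_A)^{c_A}-1$ on good cells and $g_A=0$ on bad cells, and let $G=\prod_A(1+g_A)$. Equation (1) holds on $U$, so $\widehat F=F\mathbf 1_UG$.

On a good cell, $u=H_A/F_A-1$ satisfies $|u|\le2/M$ and $F_A|u|\le\delta$. Also $|g_A|\le e^{2m|u|}-1\le4m|u|$. Summing over cells with Lemma 1 gives
$$\sum_A\|g_A\|\le1,\qquad\sum_A\|Fg_A\|\le M\delta/2.$$
Every partial product of $G$ therefore has norm at most $e$, and telescoping gives $\|FG-F\|\le eM\delta/2$. The result follows from
$$\|\widehat F-F\|\le\|F\mathbf 1_U-F\|\,\|G\|+\|FG-F\|.\qquad■$$

**Theorem 5 (Estimation on every graph)** *There is an absolute constant $C$ for which the following holds. Let $H$ be the empirical CDF of*
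$$N\ge(nq)^{Ck^2}\log^3(2/\eta)$$
*independent samples from any CDN $F$ of arity $k$. Let $\widehat F$ be the trimmed reconstruction with $\gamma=1/4$ and $\tau=N^{-2/3}$. With probability at least $1-\eta$,*
$$\|\widehat F-F\|\le(nq)^{Ck}\sqrt{\frac{\log(2/\eta)}{N}}.$$
*The factors of $\widehat F$ can be computed in time polynomial in $N$ and $(nq)^k$.*

**Proof** Let $t=\log(2m/\eta)$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$ every cell satisfies
$$|H_A-F_A|\le\sqrt{2F_At/N}+t/N.$$
For large enough $C$, the hypothesis on $N$ gives $2\tau\le\rho$ and $N\tau_k=N^{1/3}(\rho/4)^{k-1}\ge9M^2t$. Equation (3) then holds with $\delta=3\sqrt{t/N}$. Proposition 4 bounds the error by $6/\sqrt N+6M\sqrt{t/N}$. Computing the factors requires only cell counts and integer powers with exponents of size at most $m$. ■

The same proposition shows that CDNs are stably identified by their local marginals.

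**Corollary 6 (Local marginals control total variation)** *Let $F$ and $F'$ be CDNs of arity $k$, possibly on different graphs. If their marginal CDFs on all sets of at most $k$ variables differ by at most $\delta$, then for every $\gamma\in(0,1)$,*
$$\|F-F'\|\le(nq)^{O(k^2/\gamma)}\,\delta^{1-\gamma}.$$

**Proof** It suffices to treat $0<\delta\le1$. Take $H=F'$ and choose $\tau$ so that $\tau_k=M\delta$. If $2\tau>\rho$, then $\delta\ge(nq)^{-O(k^2/\gamma)}$ and the claim follows from $\|F-F'\|\le2$. Otherwise Proposition 4 applies to both $F$ and $F'$ with the same $\widehat F$, and the triangle inequality gives the bound. ■

### 2.3 Discussion

The first example below shows that the rate in Theorem 5 is optimal and that the exponent of $n$ must grow with $k$. The second shows that the marginal independence properties of a CDN would not be enough for such a theorem.

**Example 1 (A lower bound)** Let $n>k$, let $\mu$ be a distribution on the $k$-subsets of $V$, and let $X$ be the union of a Poisson(1) number of draws from $\mu$. This is a binary CDN of arity $k$, with $\mathbb P(X=A)=e^{-1}(e^{\mu(A)}-1)$ for $|A|=k$. An estimate of its law within $\varepsilon$ determines $\mu$ within $O(\varepsilon)$, and each sample uses one draw from $\mu$ on average. The usual lower bound for estimating a discrete distribution therefore gives $N=\Omega\big(\binom nk/\varepsilon^2\big)$ for small $\varepsilon$.

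**Example 2 (Bi-directed graphs)** Let $X_\alpha=(Z_\alpha,T_\alpha)$ be pairs of bits, uniform subject to $\sum_\alpha T_\alpha=f(\mathbf Z)\bmod 2$ for an arbitrary Boolean function $f$. Any $n-1$ of these variables are independent. The distribution therefore satisfies the Markov property of every connected bi-directed graph, including a path. Each sample reveals one value of $f$, so learning this family to small constant error takes $\Omega(2^n)$ samples.

## 3. Learning the Functions of a Pairwise Network

We now require the estimate to be a CDN. After merging functions with the same scope, a pairwise CDN has the form $F=\prod_\alpha\phi_\alpha\prod_{e\in\mathcal E}\phi_e$ for a set $\mathcal E$ of pairs. If the graph is unknown, we let $\mathcal E$ contain all pairs.

For $e=\{\alpha,\beta\}$, let $a_{e,\alpha}$ and $a_{e,\beta}$ be the marginals of $\phi_e$. No other function involves both variables. Hence, where the univariate marginals are positive,
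$$\phi_e=a_{e,\alpha}\,a_{e,\beta}\,R_e,\qquad R_e=\frac{F_{\alpha\beta}}{F_\alpha F_\beta},\qquad F_\alpha=\phi_\alpha\prod_{e\ni\alpha}a_{e,\alpha}.\tag{4}$$

The data determine $R_e$ and $F_\alpha$. What remains is to divide each $F_\alpha$ among the edges at $\alpha$ so that every edge function is a CDF. This resembles dividing the diagonal of a matrix among positive semidefinite $2\times2$ blocks (Boman et al., 2005). Our problem is also convex, after taking logarithms.

**Lemma 7** *Let $\lambda>1$ and $D(u,v)=d_0-d_1u-d_2v+d_3uv$, with $d_0>0$ and $d_1,d_2,d_3\ge0$. The set*
$$\mathcal C(D)=\big\{(r,r'):D\ge0\text{ on }[0,\lambda^{-r}]\times[0,\lambda^{-r'}]\big\}$$
*is convex and is closed under increasing either coordinate.*

**Proof** The second claim is immediate. Since $D$ is affine in each variable, it suffices to test the four corners of the rectangle. Put $s=d_0\lambda^r-d_1$ and $t=d_0\lambda^{r'}-d_2$. The identity
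$$d_0D(u,v)=(d_0-d_1u)(d_0-d_2v)-(d_1d_2-d_0d_3)uv$$
turns the corner conditions into $s\ge0$, $t\ge0$ and $st\ge d_1d_2-d_0d_3$. If $d_1d_2\le d_0d_3$, the set is a product of intervals. Otherwise it is a superlevel set of $\log s+\log t$, which is concave in $(r,r')$ on the region $s,t>0$. ■

The resulting algorithm is given in Table 1.

---

- **Input:** An empirical CDF $H$, a set of pairs $\mathcal E$ and a rational $\varepsilon\in(0,1)$.
- **Output:** A CDF for each variable and for each pair in $\mathcal E$.
- **Parameters:** $\tau=\varepsilon/(12n)$, $h=\varepsilon/(144n^2q)$, $\xi=3h/q$, $\lambda=1+h$ and $L=\lceil\log_\lambda(1/\tau)\rceil$.

1. Let $\ell_\alpha$ be the least $x$ with $H_\alpha(x)\ge2\tau$. Restrict each variable to $\{\ell_\alpha,\dots,q\}$.
2. For $e=\{\alpha,\beta\}$, let $\widehat R_e=H_{\alpha\beta}/(H_\alpha H_\beta)$ on this range and $\widehat R_e=0$ below it. For $x,y$ in the range, define
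$$D_{e,x,y}(u,v)=\widehat R_e(x,y)+4\xi-u\widehat R_e(x-1,y)-v\widehat R_e(x,y-1)+uv\widehat R_e(x-1,y-1).$$
3. By linear programming, find numbers $r_{e,\alpha}(x)$ such that
$$\big(r_{e,\alpha}(x),r_{e,\beta}(y)\big)\in\mathrm{conv}\big(\mathcal C(D_{e,x,y})\cap\{0,\dots,L\}^2\big)\quad\text{for all }e,x,y,$$
$$\sum_{e\ni\alpha}r_{e,\alpha}(x)\le\Big\lceil\log_\lambda\frac{H_\alpha(x)}{H_\alpha(x-1)}\Big\rceil+n\quad\text{for all }\alpha\text{ and }x>\ell_\alpha.$$
4. Round every $r_{e,\alpha}(x)$ up to an integer, and put
$$\widehat a_{e,\alpha}(x)=\prod_{z>x}\lambda^{-r_{e,\alpha}(z)},\qquad\widehat\psi_e=\widehat a_{e,\alpha}\widehat a_{e,\beta}\widehat R_e,\qquad\widehat\psi_\alpha=\frac{H_\alpha}{\prod_{e\ni\alpha}\widehat a_{e,\alpha}}.$$
5. For each $\widehat\psi$, return the CDF $\widehat\phi$ of the normalized positive part of $\partial\widehat\psi$.

Table 1: Learning the functions of a pairwise CDN.

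---

**Theorem 8 (Learning pairwise networks)** *Given $O(n^8q^4\varepsilon^{-6}\log(nq/\eta))$ samples from any pairwise CDN $F$ with edges in $\mathcal E$, the algorithm of Table 1 runs in polynomial time. With probability at least $1-\eta$, it returns a pairwise CDN $F'$ with edges in $\mathcal E$ such that $\|F'-F\|\le\varepsilon$.*

**Proof** By Hoeffding's inequality, with probability at least $1-\eta$ all univariate and bivariate marginals of $H$ are within $\delta=h\tau^2/q$ of those of $F$. We assume this from now on.

*Restriction.* Replacing $\mathbf X$ by $\max(\mathbf X,\boldsymbol\ell)$ changes its CDF by at most $2n(2\tau+\delta)\le\varepsilon/2$ in norm. On the restricted range, the values of $F$ are unchanged and its factors remain CDFs. We therefore work on this range, where $F_\alpha,H_\alpha\ge\tau$. Changing the numerator and the two factors of the denominator one at a time gives
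$$|\widehat R_e-R_e|\le3\delta/\tau^2=\xi.$$

*Feasibility.* For $x>\ell_\alpha$, define $r^*_{e,\alpha}(x)$ by $\lambda^{-r^*_{e,\alpha}(x)}=a_{e,\alpha}(x-1)/a_{e,\alpha}(x)$, and put $r^*_{e,\alpha}(\ell_\alpha)=0$. These numbers lie in $[0,L]$ because $a_{e,\alpha}\ge F_\alpha\ge\tau$.

Let $D^*$ be $D_{e,x,y}$ with $R_e$ in place of $\widehat R_e$ and without the term $4\xi$. Consider its values at the four corners of the rectangle determined by $r^*$. By Equation (4), they are positive multiples of $\phi_e(x,y)$, its two first differences and its mixed difference, so they are nonnegative. Since $D_{e,x,y}\ge D^*$ on $[0,1]^2$, the pairs from $r^*$ lie in the sets $\mathcal C(D_{e,x,y})$. They remain there after being rounded up.

Monotonicity of $\phi_\alpha$ and the inequality $\delta\le h\tau/3$ give
$$\sum_{e\ni\alpha}r^*_{e,\alpha}(x)\le\log_\lambda\frac{F_\alpha(x)}{F_\alpha(x-1)}\le\log_\lambda\frac{H_\alpha(x)}{H_\alpha(x-1)}+1.$$
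Rounding adds at most $n-1$ to this sum, so the linear program is feasible.

*Accuracy.* The solution found need not be close to $r^*$. Define $\psi_e$ and $\psi_\alpha$ as in Step 4, with the same $\widehat a$ but with $R_e,F_\alpha$ in place of $\widehat R_e,H_\alpha$. The functions $\widehat a$ cancel, so Equation (4) gives the exact identity
$$F=\prod_\alpha\psi_\alpha\prod_e\psi_e.$$
It remains to show that each $\psi$ is close to the corresponding $\widehat\phi$. Each $\widehat\psi$ has total mass one. If its negative part has mass $\nu$, then $\|\widehat\phi-\widehat\psi\|=2\nu$.

For an edge, Lemma 7 shows that the rounded solution lies in every $\mathcal C(D_{e,x,y})$. Since $\widehat a\le1$, we have $\partial\widehat\psi_e\ge-4\xi$ and $|\widehat\psi_e-\psi_e|\le\xi$. Hence
$$\|\widehat\phi_e-\psi_e\|\le8q^2\xi+4q^2\xi=36qh.$$

For a variable, the second constraint in Step 3 gives $\widehat\psi_\alpha(x-1)\le\lambda^{2n}\widehat\psi_\alpha(x)$ after rounding. Thus $\widehat\psi_\alpha\le\lambda^{2nq}\le2$ and $\partial\widehat\psi_\alpha\ge-2(\lambda^{2n}-1)\ge-8nh$. Also $|\widehat\psi_\alpha-\psi_\alpha|\le2\delta/\tau\le h$. Hence
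$$\|\widehat\phi_\alpha-\psi_\alpha\|\le16nqh+2qh\le18nqh.$$

These errors sum to at most $36n^2qh=\varepsilon/4$. By Lemma 1 the two products differ by at most $\varepsilon/2$, and adding the restriction error proves the bound.

Finally, $L$ is polynomial in $n$, $q$ and $1/\varepsilon$, and membership of an integer point in $\mathcal C(D)$ is tested at four corners. The linear program and all rational numbers involved therefore have polynomial size. ■

### 3.1 Continuous Variables and Divisible Functions

Rounding commutes with taking maxima, so a discretized CDN is again a CDN on the same graph. This gives a nonparametric result that needs no density or smoothness assumption.

**Corollary 9** *Let $\mathbf X\in[0,1]^n$ follow any pairwise CDN on an unknown graph. With $\mathrm{poly}(n,1/\varepsilon,\log(1/\eta))$ samples and time, we can find, with probability at least $1-\eta$, a pairwise CDN whose random vector $\mathbf X'$ can be coupled with $\mathbf X$ so that*
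$$\mathbb P\big(\max_\alpha|X_\alpha-X'_\alpha|>\varepsilon\big)\le\varepsilon.$$

**Proof** Round each coordinate up to a multiple of $1/\lceil1/\varepsilon\rceil$, apply Theorem 8, and couple the output optimally with the rounded vector. ■

The corresponding statement fails even for Markov chains. Any distribution on a finite grid becomes a Markov chain when the history is written into arbitrarily low-order digits of each coordinate.

We can also return a CDN at every fixed arity if the functions are *max-infinitely divisible*, meaning that $\phi_s^t$ is a CDF for all $t>0$ (Balkema and Resnick, 1977). The Gumbel copulas and multivariate sigmoids used by Huang and Frey (2011) have this property.

**Corollary 10** *For fixed $k$, a CDN of arity $k$ with max-infinitely divisible functions can be learned to within $\varepsilon$, as a CDN of arity $k$, in time $\mathrm{poly}(n,q,1/\varepsilon,\log(1/\eta))$.*

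**Proof** Estimate all marginals of order at most $k$ to within $\delta\le\tau^k/2$, and restrict the range as in Step 1 of Table 1. All univariate marginals are then positive. For small $t$, those of $\phi_s^t$ are close to one, so a union bound shows that $\phi_s>0$.

Since $(\phi_s^t-1)/t\to\log\phi_s$ as $t\to0$, the difference $\partial\log\phi_s$ is nonnegative except at the lowest point. Consequently
$$\log F(\mathbf x)=-\sum_{\mathbf y}\Lambda(\mathbf y)[\mathbf y\not\le\mathbf x],\qquad\Lambda\ge0,$$
where $\mathbf y$ ranges over the points that exceed $\boldsymbol\ell$ in at most $k$ coordinates. In particular, $F_A\ge\prod_{\alpha\in A}F_\alpha\ge\tau^k$ for $|A|\le k$.

The logarithms of these marginals are linear in $\Lambda$ and are known to within $O(\delta/\tau^k)$. A linear program finds $\Lambda'\ge0$ matching them to this accuracy. Each function $\exp(-\Lambda'(\mathbf y)[\mathbf y\not\le\mathbf x])$ is a CDF of at most $k$ variables. Corollary 6 with $\gamma=1/2$ shows that an inverse-polynomial $\delta$ suffices, and Lemma 1 allows the output to be rounded to rational tables. ■

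## 4. Hardness for Functions of Three Variables

For arbitrary functions of three variables, dividing the marginals among the functions can encode an NP-complete problem. We use monotone 1-in-3 satisfiability in which each clause has three distinct variables and each variable occurs in three clauses. The question is whether some assignment makes exactly one variable true in each clause. This problem is NP-complete (Gonzalez, 1985; Moore and Robson, 2001).

### 4.1 A Network for a Satisfiability Problem

Consider a formula with $p$ clauses and $p$ variables. For each variable, create a hexagon whose edges are alternately *positive* and *negative*. For each clause, create a positive vertex and a negative vertex. Give a clause vertex $z$ the demand $d_z=1$ if it is positive and $d_z=2$ if it is negative.

Assign the three positive edges of each hexagon bijectively to the positive vertices of its three clauses, and do the same for the negative edges. Write $z(e)$ for the vertex assigned to $e$, and let $T_e=e\cup\{z(e)\}$. Any two of these triples share at most one vertex.

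A perfect matching of a hexagon consists of all its positive edges or all its negative edges. The formula is therefore satisfiable exactly when the hexagons have a perfect matching $\mathcal M$ with $d_z$ edges assigned to each $z$.

Place a binary variable at each of the $8p$ vertices. We identify a configuration with the set $A$ of variables at their upper value, so that a CDF is a function $A\mapsto\mathbb P(X\subseteq A)$. Put
$$K=1000p,\qquad\theta=p^{-C_0},\qquad\kappa=(1+\theta)^{-3}(1+\theta^2K)^{-1},$$
where $C_0$ is a sufficiently large integer constant. Let $t_\alpha=1+\theta$ at hexagon vertices, and $t_z=(1+\frac{\theta}{K+1})^{d_z}(1+\frac\theta K)^{3-d_z}$ at clause vertices. Define $F$ by $F(V)=1$ and
$$F(A)\propto\prod_{\alpha\in A}t_\alpha\prod_{e\subseteq A}(1+\theta^2K)\prod_{T_e\subseteq A}(1-\theta^3\kappa).\tag{5}$$
We can evaluate $F$ without knowing whether the formula is satisfiable.

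**Lemma 11** *If the formula is satisfiable, then $F$ is a CDN with scopes $T_e$. Moreover, $N$ independent samples from $F$ can be generated from the formula alone, in time $\mathrm{poly}(p,N)$ and with total variation error at most $1/20$.*

**Proof** Let $y_e=[e\in\mathcal M]$ and $r_e=1/(K+y_e)$. Equation (5) is the product over edges of
$$g_e(A)=(1+\theta y_e)^{|A\cap e|}(1+\theta r_e)^{[z(e)\in A]}(1+\theta^2K)^{[e\subseteq A]}(1-\theta^3\kappa)^{[T_e\subseteq A]}.$$
The first three factors are multiples of CDFs. Their product puts mass
$$\theta^3r_e\big(y_e^2+K(1+\theta y_e)^2\big)\ge\theta^3$$
on $T_e$. The last factor changes only this mass, and reduces it by at most $\theta^3$. Thus $g_e$ is a multiple of a CDF.

To sample, generate the variables in sequence. The probability that the variables in $A$ are at their upper value and those in $Z$ are at their lower value is $\sum_{B\subseteq A}(-1)^{|B|}F(V\setminus(Z\cup B))$. This takes time $2^{|A|}\mathrm{poly}(p)$ to compute.

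A sample is the union of $6p$ independent sets of size at most three, each nonempty with probability $O(\theta)$. For large $C_0$ these probabilities sum to at most one, so $\mathbb P(|X|>3j)\le1/j!$. We may therefore abort whenever $|A|$ exceeds a suitable constant times $\log(2N)$. Simulating the conditional probabilities with fair coins adds negligible error. ■

The converse holds approximately and for CDNs on any graph. Its proof is given in the Appendix.

**Lemma 12** *If some CDN $Q$ of arity three satisfies $|Q(A)-F(A)|\le\theta^4$ for all $|A|\le3$, then the formula is satisfiable.*

### 4.2 The Reduction

**Theorem 13 (Hardness at arity three)** *Suppose that a polynomial-time algorithm, given samples from a binary CDN of arity three together with its graph, returns with probability at least $2/3$ a CDN of arity three within total variation distance $0.99$. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if each input variable occurs in at most three functions and the output may use any graph.*

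**Proof** Let $J$ be the number of subsets of $V$ of size at most three, and let $R=(120J/\theta^4)^2$. Run the algorithm on $R$ independent copies of the network (5), generating its samples by Lemma 11. Reject if sampling fails, if the time bound is exceeded, or if the output is not a CDN of arity three. Otherwise let $Q_i$ be the marginal of the output on copy $i$, which is again a CDN of arity three. Accept if some $Q_i$ satisfies the hypothesis of Lemma 12. An unsatisfiable formula is never accepted.

Suppose now that the formula is satisfiable and the algorithm succeeds. Define
$$f_i=\sum_{|A|\le3}\operatorname{sign}\big(Q_i(A)-F(A)\big)\,[X^{(i)}\subseteq A].$$
Under any CDN of arity three, each independent vector $\mathbf Y_s$ affects at most three of the $f_i$. In the orthogonal Hoeffding decomposition, each nonconstant component of $\sum_if_i$ thus receives contributions from at most three terms. It follows that
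$$\operatorname{Var}\Big(\sum_if_i\Big)\le3\sum_i\operatorname{Var}f_i\le3RJ^2.$$

By Chebyshev's inequality, under both the true and the returned distribution, $\sum_if_i$ lies within $60J\sqrt R$ of its mean with probability at least $0.999$. The two intervals must intersect, so
$$\sum_i\sum_{|A|\le3}|Q_i(A)-F(A)|\le120J\sqrt R=R\theta^4.$$
Some copy therefore passes the test. We accept with probability at least $2/3-1/20$. ■

## 5. Conclusion

We have shown that bounded arity alone makes a CDN estimable in total variation in polynomial time, whatever its graph and local functions. The reason is that its low-order marginals determine it stably, even when some of them vanish. Expressing the estimate as a product of CDFs is a separate computational problem. It is convex for functions of two variables and NP-hard for functions of three.

### 5.1 Future Work

For arbitrary functions of three or more variables, Theorem 5 does not provide a sampler, and Theorem 13 does not exclude a sampler outside the model class. Whether one can be learned in polynomial time remains open. Our results also leave the cost of computing mixed derivatives on graphs with cycles unchanged. Finally, the exponents in our sample bounds are large. It would be useful to attain the parametric rate in Theorem 8, and to reduce the exponent $O(k^2)$ in Theorem 5 to $O(k)$.

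## Appendix A. Proof of Lemma 12

Call a quantity *bounded* if its absolute value is at most a fixed polynomial in $p$, independent of $C_0$. Write $a\lesssim b$ if $a\le b+\theta t$ for a bounded $t$, and write $a\approx b$ if this holds in both directions. We choose $C_0$ last, so that all error terms below are at most $10^{-3}$.

### A.1 Positivity Constraints

For a positive function $G$ and a nonempty set $B$, define
$$c_G(B)=\theta^{-|B|}\sum_{A\subseteq B}(-1)^{|B\setminus A|}\log G(A).$$
These coefficients add when functions are multiplied, and they vanish unless $B$ lies in the scope of $G$.

Put $u(B)=\exp(\theta^{|B|}c_G(B))-1$, so that $G(A)/G(\emptyset)=\prod_{\emptyset\ne B\subseteq A}(1+u(B))$. Expanding the product gives
$$\frac{\partial G(A)}{G(\emptyset)}=\sum_{\mathcal B}\prod_{B\in\mathcal B}u(B),\tag{6}$$
where $\mathcal B$ ranges over families of distinct nonempty sets with union $A$. A family that is not a partition carries an extra power of $\theta$. Hence, if $|A|\le4$ and the coefficients on subsets of $A$ are bounded,
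$$\frac{\partial G(A)}{\theta^{|A|}G(\emptyset)}\approx\sum_{\text{partitions }\mathcal B\text{ of }A}\ \prod_{B\in\mathcal B}c_G(B).\tag{7}$$
When $G$ is a CDF, the right side is therefore $\gtrsim0$.

Conversely, if the left side of Equation (7) is bounded for all subsets of $A$, then $c_G(A)$ is bounded. This follows by induction from Equation (6). The families containing $A$ contribute $u(A)\prod_{\emptyset\ne B\subsetneq A}(1+u(B))$, and the others contribute $\theta^{|A|}$ times a bounded quantity.

Since $F\ge1/2$ for large $C_0$, the hypothesis gives $c_Q\approx c_F$ on sets of size at most three. Thus, for hexagon vertices $\alpha$ and clause vertices $z$,
$$c_Q(\alpha)\approx1,\qquad c_Q(z)\approx b_z:=\frac3K-\frac{d_z}{K(K+1)},\qquad c_Q(e)\approx K,\qquad c_Q(T_e)\approx-1,$$
and all other coefficients are $\approx0$.

Write $Q=G_0\prod_eG_e$, where $G_e$ collects the functions with scope exactly $T_e$ and $G_0$ collects the rest. Any subproduct $G$ of $Q$ satisfies $0\le\partial G(A)/G(\emptyset)\le\partial Q(A)/Q(\emptyset)$, since one way to produce $A$ is for the remaining functions to produce the empty set. The coefficients of $G_0$ and of each $G_e$ are therefore bounded, and those of order four or more vanish.

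### A.2 Recovering a Matching

For $e=\{\alpha,\beta\}$ and $z=z(e)$, put $y_{e,\alpha}=c_{G_e}(\alpha)$ and $r_e=c_{G_e}(z)$. For arbitrary vertices, put $h_\alpha=c_{G_0}(\alpha)$ and $\nu_{\alpha\beta}=-c_{G_0}(\{\alpha,\beta\})$. Singleton coefficients of a CDF are nonnegative, and additivity gives
$$h_\alpha+\sum_{e\ni\alpha}y_{e,\alpha}\approx1,\qquad h_z+\sum_{e:z(e)=z}r_e\approx b_z.\tag{8}$$
We will show that the numbers $w_e=y_{e,\alpha}y_{e,\beta}+\nu_{\alpha\beta}$ round to the required matching.

*Clause constraints.* Equation (7) for $G_0$ on $\{\alpha,z\}$ gives $\nu_{\alpha z}\lesssim h_\alpha h_z\lesssim h_z$. Each pair lies in at most one triple and $c_{G_0}(T_e)=0$. Equation (7) for $G_e$ on $T_e$ therefore gives
$$1\lesssim r_e(K+w_e)+y_{e,\beta}\nu_{\alpha z}+y_{e,\alpha}\nu_{\beta z}\lesssim r_e(K+w_e)+2h_z.$$
Since $r_e,h_z\lesssim3/K$, we have $1-2h_z\ge1/2$ and $K+w_e\ge1$. It follows that
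$$r_e\gtrsim\frac{1-2h_z}{K+w_e}\ge(1-2h_z)\Big(\frac1K-\frac{w_e}{K^2}\Big).$$
Sum over the three edges assigned to $z$. Using Equation (8) and the inequality $b_z-h_z\le(1-2h_z)b_z$, we obtain
$$\sum_{e:z(e)=z}w_e\gtrsim\frac{d_zK}{K+1}\ge d_z\Big(1-\frac1K\Big).\tag{9}$$

*Hexagon constraints.* For each edge $e=\{\alpha,\beta\}$, multiply $G_0$ by the bivariate CDF proportional to
$$1+\theta y_{e,\alpha}[\alpha\in A]+\theta y_{e,\beta}[\beta\in A].$$
The result is a CDF. Within a hexagon its coefficients are $\approx1$ on vertices, $\approx-w_e$ on edges and $\approx0$ on all other sets. Apply Equation (7) to the vertex sets of paths with one, two and three edges. For any consecutive edges, labeled $1,2,3$, this gives
$$w_1\lesssim1,\qquad w_1+w_2\lesssim1,\qquad w_2\lesssim(1-w_1)(1-w_3).\tag{10}$$

*Rounding.* The demands sum to $3p$, so Equation (9) gives $2\sum_ew_e\gtrsim6p-6p/K$. The left side is the sum, over the $6p$ hexagon vertices, of the two incident weights. Each such term is $\lesssim1$, so each is also $\gtrsim1-6p/K$. Adjacent edges thus satisfy $|w_1+w_2-1|\le\zeta$, where $\zeta=0.007$.

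Equation (10) now gives $-2\zeta\le w_2\le1+\zeta$ and $w_2(1-w_2)\le6\zeta$. Every $w_e$ is therefore within $12\zeta<0.1$ of zero or one. The edges with weight near one meet each hexagon vertex exactly once, so they form a perfect matching. By Equation (9), at least $d_z$ of them are assigned to each $z$. The matching has $3p$ edges, so equality holds for every $z$, and the formula is satisfiable. ■
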